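\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Logarithmic Lower Bounds for Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\^anzei and Nisan proved that a deterministic Robertson-Webb protocol needs $\Omega(\log\frac1\epsilon)$ queries to divide a whole cake among $n\ge3$ players in a connected $\epsilon$-envy-free way. We give a short, self-contained proof. It consists of two elementary lemmas about a one-parameter family of nearly uniform valuations, and it treats all players, both types of query, and all $n\ge 3$ at once. The same family gives their two-player lower bounds, for $\epsilon$-perfect allocations with two cuts and for connected $\epsilon$-equitable allocations. For a fixed number of players, the three bounds extend to randomized protocols with bounded error.
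\end{abstract}

\section{Introduction}

The cake cutting problem of Steinhaus \cite{Ste48} asks how to share the unit interval among $n$ players who value its parts differently. There is always a way to give each player one interval so that nobody prefers another player's share \cite{Str80,Su99}. To find such an allocation, a protocol has to learn about the valuations, and the usual measure of its cost is the number of Robertson-Webb queries it asks \cite{RW98,WS07}.

Stromquist \cite{Str08} showed that no finite protocol solves this problem exactly for three or more players. Br\^anzei and Nisan \cite{BN22} made the obstruction quantitative. When envy up to $\epsilon$ is tolerated, $\Omega(\log\frac1\epsilon)$ queries are necessary for every $n\ge3$. For $n=3$ they matched the bound by simulating a procedure of Barbanel and Brams \cite{BB04}.

Later work concerns larger numbers of players. Hollender and Rubinstein \cite{HR25} gave a protocol with $O(\log^2\frac1\epsilon)$ queries for four. Mackenzie and Suzuki \cite{MS26} obtained $O(\log\frac1\epsilon)$ for four, $O(\log^2\frac1\epsilon)$ for five, and a lower bound of $\Omega(\epsilon^{-1/3})$ for each fixed $n\ge7$. For $3\le n\le6$, the lower bound recorded in \cite{MS26} is still that of \cite{BN22}, and we know of no other proof of it in this range.

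For two players, \cite{BN22} also proves logarithmic lower bounds for perfect and for equitable allocations with the minimum number of cuts. Both are tight \cite{BN22,CP12}. Lower bounds of order $\log\frac1\epsilon/\log\log\frac1\epsilon$ are known for equitable allocations with any number of cuts \cite{PW17}, and for randomized protocols for the two minimum-cut problems \cite{BN19}.

\subsection{Our Contribution}

We give a new proof of the lower bounds of \cite{BN22}, which are listed in Table~\ref{tab:summary}. The principal one, Theorem~\ref{thm:main}, concerns envy-freeness.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Fairness notion & Players & Lower bound & Theorem\\
\hline
$\epsilon$-envy-free (connected) & $n\ge3$ & $\log_{8n^2+2}\frac1\epsilon-3$ & \ref{thm:main}\\[2pt]
$\epsilon$-envy-free (connected), $\epsilon<1/n$ & $n\ge3$ & $\log_{202}\frac1\epsilon-3$ & \ref{thm:uniform}\\[2pt]
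$\epsilon$-perfect (two cuts) & $n=2$ & $\log_{130}\frac1\epsilon-3$ & \ref{thm:perfect}\\[2pt]
$\epsilon$-equitable (connected) & $n=2$ & $\log_{34}\frac1\epsilon-3$ & \ref{thm:equitable}\\[2pt]
\hline
\end{tabular}
\caption{Worst-case number of queries of deterministic protocols. The bounds hold even when the protocol may evaluate and cut at arbitrary points.}
\label{tab:summary}
\end{table}

The original proof examines in turn the possible positions of the cuts and the possible owners of the first piece. It then defines an adversary through six tables of values, two for each player who might be queried. Other values of $n$ need a further argument, and the perfect and equitable problems each have an adversary of their own.

Here the hard instances depend on one hidden number $s$, and the graph of each cumulative valuation passes through marked points that move linearly with $s$. Lemma~\ref{lem:rigid} shows that any allocation with little envy reveals $s$; it compares only the changes in the lengths of the pieces. Lemma~\ref{lem:hide} shows that $s$ is hard to find. A query is a horizontal or vertical line, and the marked points move in both coordinates, so either a small increase or a small decrease of $s$ takes them away from that line. Lemma~\ref{lem:hide} also serves for the two-player problems, and its construction yields the randomized bounds of Section~\ref{sec:random}.

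Several ingredients come from earlier work. Forcing a unique solution through ties and nearly uniform densities is Stromquist's idea \cite{Str08}; for $n=3$ our instances are special cases of his rigid measure systems. Keeping the valuations uniform on unexplored intervals that shrink by a constant factor per query is the plan of \cite{BN22}, as is the division into blocks in Theorem~\ref{thm:uniform}. Estimates on the cuts that hold for every assignment of the pieces also appear, for different instances, in \cite{MS26}. What we add is the linear family and the two short arguments that it allows.

\section{Model}

The cake is $[0,1]$ and the players are $1,\dots,n$. Player $i$ has an integrable density $v_i\ge0$ of total mass $1$. We write $V_i(S)=\int_S v_i$ and $F_i(x)=V_i([0,x])$. A \emph{profile} is a list of valuations, one per player.

\subsection{Fairness Notions}

An \emph{allocation} partitions the whole cake into pieces $A_1,\dots,A_n$, where player $i$ receives $A_i$. It is \emph{connected} if the pieces are the intervals between cuts $0=y_0\le y_1\le\dots\le y_n=1$, assigned in any order. For $\epsilon>0$, an allocation is
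\begin{itemize}
\item \emph{$\epsilon$-envy-free} if $V_i(A_i)\ge V_i(A_j)-\epsilon$ for all $i,j$;
\item \emph{$\epsilon$-perfect} if $|V_i(A_j)-1/n|\le\epsilon$ for all $i,j$;
\item \emph{$\epsilon$-equitable} if $|V_i(A_i)-V_j(A_j)|\le\epsilon$ for all $i,j$.
\end{itemize}

\subsection{Query Complexity}

There are two queries. $\mathrm{Eval}_i(y)$ returns $F_i(y)$, and $\mathrm{Cut}_i(\alpha)$ returns the leftmost $y$ with $F_i(y)=\alpha$. In the $RW$ model, the points that are evaluated and the final cuts must be endpoints of the cake or answers to earlier Cut queries. The $RW^+$ model of \cite{BN22} drops these restrictions. We prove all lower bounds in $RW^+$, so they hold in $RW$ too. Queries are counted in the worst case, and protocols are deterministic except in Section~\ref{sec:random}.

When $F_i$ is strictly increasing, a query to player $i$ names a line, vertical for Eval and horizontal for Cut. The answer is the point where this line meets the graph of $F_i$.

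\section{Envy-Free Allocations}

The goal of this section is the following quantitative form of \cite[Theorems 4.2 and 4.3]{BN22}. Throughout, put
\[
\delta=\frac1{8n},\qquad K=8n^2+2 .
\]

\begin{theorem}\label{thm:main}
For $n\ge3$ players, finding a connected $\epsilon$-envy-free allocation requires at least $\log_K\frac1\epsilon-3$ queries. This holds even if all densities are piecewise constant with values in $[1-\delta,1+\delta]$.
\end{theorem}

For three players the order of growth is optimal; Appendix~\ref{app:upper} recalls why. The hard instances are as follows.

\begin{definition}
Let $n\ge2$ and $0\le s<1/n$. Put $x_0=0$, $x_n=1$, and $x_j=j/n+s$ for $0<j<n$. An \emph{$s$-profile} is a profile of piecewise constant densities with values in $[1-\delta,1+\delta]$ such that, for all $i$ and $j$,
\[
V_i([x_{j-1},x_j])=w_{ij}:=
\begin{cases}
1/n+s & \text{if } j\ne i,\\
1/n-(n-1)s & \text{if } j=i.
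\end{cases}
\]
\end{definition}

Thus, with cuts at the points $x_j$, every piece other than the $i$-th is a favorite of player $i$. For three players the values are:
\[
\begin{array}{c|ccc}
 & [0,\frac13+s] & [\frac13+s,\frac23+s] & [\frac23+s,1]\\[2pt]\hline
V_1 & 1/3-2s & 1/3+s & 1/3+s\\
V_2 & 1/3+s & 1/3-2s & 1/3+s\\
V_3 & 1/3+s & 1/3+s & 1/3-2s
\end{array}
\]
We first show that these ties leave almost no freedom in the cuts.

\begin{lemma}\label{lem:rigid}
Let $n\ge3$. For an $s$-profile, the cuts of any connected $\epsilon$-envy-free allocation satisfy $|y_j-x_j|\le2n\epsilon$ for all $j$.
\end{lemma}

\begin{proof}
Number the pieces from left to right. Let $e_j=y_j-x_j$ and $D=\max_j|e_j|$, and let $d_j=e_j-e_{j-1}$ be the change in the length of piece $j$. Since the densities are within $\delta$ of $1$,
\[
\bigl|V_i([y_{j-1},y_j])-(w_{ij}+d_j)\bigr|\le2\delta D .
\]
Put $\tau=\epsilon+4\delta D$. If player $i$ owns piece $j$, then $\epsilon$-envy-freeness gives $w_{ik}+d_k\le w_{ij}+d_j+\tau$ for every $k$. As $w_{ik}\ge w_{ij}$ whenever $k\ne i$, we obtain
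\begin{equation}\label{eq:tie}
d_k\le d_j+\tau\qquad\text{unless player $k$ owns piece $j$.}
\end{equation}
If player $k$ does own piece $j$, pick $\ell\notin\{j,k\}$. Player $k$ does not own piece $\ell$, and player $\ell$ does not own piece $j$, so \eqref{eq:tie} gives $d_k\le d_\ell+\tau\le d_j+2\tau$.

Hence any two of the $d_j$ differ by at most $2\tau$. They sum to zero, so $|d_j|\le2\tau$ for all $j$. Now $e_j=d_1+\dots+d_j=-(d_{j+1}+\dots+d_n)$, and one of these sums has at most $n/2$ terms. Therefore $D\le n\tau=n\epsilon+D/2$, that is, $D\le2n\epsilon$.
\end{proof}

The second lemma says that each query improves the protocol's knowledge of $s$ by at most a factor $K$.

\begin{lemma}\label{lem:hide}
Let $n\ge2$. An adversary can answer queries so that, after any number $q$ of them, the answers agree with both an $s^-$-profile and an $s^+$-profile, where $s^+-s^-=1/(nK^{q+2})$.

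In particular, if a protocol asks at most $q$ queries and outputs on every $s$-profile a number within $\eta$ of $s$, then
\begin{equation}\label{eq:count}
2n\eta K^{q+2}\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
The equations $V_i([x_{j-1},x_j])=w_{ij}$ say that, for $0<j<n$, the graph of $F_i$ passes through
\[
P_{ij}(s)=\Bigl(\frac jn+s,\ \frac jn+b_{ij}s\Bigr),
\qquad\text{where}\quad
b_{ij}=\begin{cases} j&\text{if } j<i,\\ j-n&\text{if } j\ge i.\end{cases}
\]
All we need about these coefficients is that $1\le|b_{ij}|\le n-1$.

Let $Q_{ij}(s,r)$ be the open axis-parallel square with center $P_{ij}(s)$ and side $2r$. The adversary keeps numbers $s,r$ and a profile with piecewise constant densities in $[1-\delta,1+\delta]$, such that the graph of each $F_i$ contains the rising diagonals of the squares $Q_{ij}(s,r)$. It begins with $s=0$, $r=1/(2n)$ and $F_i(x)=x$. At this point no horizontal or vertical line meets two squares of the same player. This remains true later, because the squares will only shrink.

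\smallskip\noindent\emph{Refinement.} Put $\rho=r/K$. For each sign $\sigma=\pm1$, the square $Q_{ij}^\sigma=Q_{ij}(s+\sigma\rho,\rho)$ lies inside $Q_{ij}(s,r)$, since $(|b_{ij}|+1)\rho<r$. To \emph{refine with sign $\sigma$}, replace the diagonal of every $Q_{ij}(s,r)$ by the path of three segments that has the same endpoints and has the rising diagonal of $Q_{ij}^\sigma$ as its middle segment (Figure~\ref{fig:refine}). Then replace $(s,r)$ by $(s+\sigma\rho,\rho)$.

Each outer segment has width at least $r-2\rho=8n^2\rho$, and its height differs from its width by $|b_{ij}-1|\rho\le n\rho$. Its slope is therefore within $\delta$ of $1$, so the new profile has the required form.

The adversary refines once with sign $+1$ before any query is asked. The interval $[s-r,s+r]$ is then contained in $[0,1/n)$, and later refinements only shrink it. From here on, the current profile is an $s$-profile.

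\smallskip\noindent\emph{Answering a query.} The centers of $Q_{ij}^+$ and $Q_{ij}^-$ are $2\rho$ apart horizontally and $2|b_{ij}|\rho\ge2\rho$ apart vertically, so no horizontal or vertical line meets both. Thus the line of a query to player $i$ meets at most one of all the squares $Q_{ij}^\pm$, $0<j<n$. The adversary picks a sign $\sigma$ for which the line misses every $Q_{ij}^\sigma$, refines with that sign, and answers according to the new $F_i$. The answer is a point outside the current squares of player $i$. Later refinements alter the graph only inside these squares, so the answer stays correct.

After $q$ queries we have $r=1/(2nK^{q+1})$. The two ways of refining once more give the required profiles, with $s^\pm=s\pm r/K$. A protocol that stops here has the same output on both, which implies \eqref{eq:count}.
\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.48]
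\draw (-4,-4) rectangle (4,4);
\draw[dotted] (-4,-4)--(4,4);
\draw[fill=black!10] (-2,0) rectangle (0,2);
\draw[fill=black!10] (0,-2) rectangle (2,0);
\node at (-1,2.7) {$Q_{ij}^-$};
\node at (1,-2.8) {$Q_{ij}^+$};
\draw[very thick] (-4,-4)--(0,-2)--(2,0)--(4,4);
\draw[dashed] (-5,1)--(5,1) node[right] {query};
\fill (2.5,1) circle (0.17);
\end{tikzpicture}
\caption{A refinement inside $Q_{ij}(s,r)$ for $b_{ij}=-1$ (not to scale). The query meets $Q_{ij}^-$, so the graph is moved from the dotted diagonal to pass through $Q_{ij}^+$.}
\label{fig:refine}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $q$ queries always suffice. By Lemma~\ref{lem:rigid}, on an $s$-profile the first cut $y_1$ of the output gives a number $y_1-1/n$ within $2n\epsilon$ of $s$. By \eqref{eq:count}, $1/\epsilon\le4n^2K^{q+2}<K^{q+3}$.
\end{proof}

This proves the $\Omega(\log\frac1\epsilon)$ bound for every fixed $n\ge3$. If densities are allowed to vanish, the block argument of \cite{BN22} removes the dependence of the constant on $n$.

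\begin{theorem}\label{thm:uniform}
For $n\ge3$ players and $\epsilon<1/n$, finding a connected $\epsilon$-envy-free allocation requires at least $\log_{202}\frac1\epsilon-3$ queries.
\end{theorem}

\begin{proof}
Split the players into $m$ groups of three, four or five, and rescale the cake to $[0,m]$. Group $g$ values only the block $[g-1,g]$, where a separate copy of the adversary of Lemma~\ref{lem:hide} answers its queries.

In the output, every player has value at least $1/n-\epsilon>0$, so her piece overlaps her own block in positive length. The groups therefore receive consecutive intervals $[c_{g-1},c_g]$, in order, with $c_0=0$ and $c_m=m$. For the first $g\ge1$ with $c_g\ge g$, we have $[c_{g-1},c_g]\supseteq[g-1,g]$. Restricted to this block, the output is a connected allocation for group $g$, and it must be $\epsilon$-envy-free for both profiles given by Lemma~\ref{lem:hide}. The calculation in the last proof now applies, with $K\le8\cdot5^2+2=202$.
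\end{proof}

\section{Perfect Allocations}

The next result is \cite[Theorem 5.2]{BN22}. As in that paper, one player is uniform. We build the other from an $s$-profile, so no new adversary is needed.

\begin{theorem}\label{thm:perfect}
For two players, finding an $\epsilon$-perfect allocation with at most two cuts requires at least $\log_{130}\frac1\epsilon-3$ queries.
\end{theorem}

\begin{proof}
Take an $s$-profile with $n=4$ and let $G=F_4$. Then $G(\frac12+s)=\frac12+2s$, and the slopes of $G$ are at most $33/32$. Let Alice be uniform, and give Bob the cumulative valuation
\[
H(x)=\frac{G(2x)}3\quad\text{for }x\le\tfrac12,\qquad
H(x)=\frac{4x-1}3\quad\text{for }x\ge\tfrac12 .
\]
His density is at most $4/3$, and any query to Alice or Bob can be answered with at most one query to $G$. On $[0,\frac12]$, the function
\[
\varphi(u)=H(u+\tfrac12)-H(u)=\frac{4u+1-G(2u)}3
\]
has slope at least $1/2$ and takes the value $1/2$ at $u^*=\frac14+\frac s2$.

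In an $\epsilon$-perfect allocation with at most two cuts, one of the pieces is an interval $[y,z]$. Put $u=\min\{y,\frac12\}$. Alice's condition gives
\[
|y-u|+|z-u-\tfrac12|=|z-y-\tfrac12|\le\epsilon ,
\]
and Bob's condition then gives $|\varphi(u)-\frac12|\le\epsilon+\frac43\epsilon$. Hence $|u-u^*|\le5\epsilon$, so $2u-\frac12$ is within $10\epsilon$ of $s$. By \eqref{eq:count}, a protocol with $q$ queries has $1/\epsilon\le80\cdot130^{q+2}<130^{q+3}$.
\end{proof}

\section{Equitable Allocations}

For $n=2$, the $s$-profiles are themselves hard instances for equitability. This gives \cite[Theorem 6.2]{BN22}.

\begin{theorem}\label{thm:equitable}
For two players, finding a connected $\epsilon$-equitable allocation requires at least $\log_{34}\frac1\epsilon-3$ queries.
\end{theorem}

\begin{proof}
With the cut at $y$ and the players in either order, their values for their own pieces differ by $|F_1(y)+F_2(y)-1|$. In an $s$-profile, $F_1+F_2$ has slope greater than $1$ and takes the value $1$ at $\frac12+s$. So $y-\frac12$ is within $\epsilon$ of $s$. By \eqref{eq:count}, a protocol with $q$ queries has $1/\epsilon\le4\cdot34^{q+2}<34^{q+3}$.
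\end{proof}

\section{Randomized Protocols}\label{sec:random}

The adversary of Lemma~\ref{lem:hide} chooses only signs, and it loses little by choosing them at random in advance.

\begin{theorem}
Consider any of the problems in Theorems~\ref{thm:main} (with $n$ fixed), \ref{thm:perfect} and~\ref{thm:equitable}. A randomized protocol that solves it with probability at least $2/3$ on every profile asks $\Omega(\log\frac1\epsilon)$ queries in the worst case.
\end{theorem}

\begin{proof}
In each case a correct output determines $s$ to within some $\eta=O(\epsilon)$. For small $\epsilon$, let $L=\Theta(\log\frac1\epsilon)$ be the largest integer with $1/(nK^{L+1})>2\eta$, where $n$ and $K$ are those of the $s$-profiles used. After the initial refinement, refine $L$ more times with independent uniform signs. Different sign sequences end in disjoint intervals $(s-r,s+r)$ of length $1/(nK^{L+1})$, so an output is correct for at most one sequence.

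By averaging, we may fix the coins of the protocol so that it succeeds with probability at least $2/3$ on this distribution. Suppose it asks at most $q$ queries. For each query, reveal further signs in order until its line misses the current squares of the queried player, or until no signs remain. The revealed signs then determine the answer. Each new sign makes the line miss the squares with conditional probability at least $1/2$, so at most $2q$ signs are revealed in expectation. By Markov's inequality, all $L$ are revealed with probability at most $2q/L$. If some sign remains hidden, the output is correct with conditional probability at most $1/2$. Thus $2/3\le1/2+2q/L$, which gives $q\ge L/12$.
\end{proof}

\section{Discussion}

The argument hides a single real number that can be located by bisection, so it cannot give more than a logarithmic bound. For connected envy-free allocations this is the true order when $n=3$ or $n=4$, and it is far from the truth when $n\ge7$ \cite{BN22,MS26}. It would be interesting to know whether hiding two numbers in a similar way gives a larger lower bound for five or six players.

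\appendix

\section{The Upper Bound for Three Players}\label{app:upper}

We include the matching upper bound so that the three-player result is proved in full. It is not used above. The protocol is the simulation in \cite[Theorem 4.1]{BN22} of the procedure of \cite{BB04}, with its cases merged.

\begin{theorem}[\cite{BN22}]
For three players with arbitrary densities and $\epsilon\le1/2$, an $RW$ protocol can find a connected $\epsilon$-envy-free allocation with $O(\log\frac1\epsilon)$ queries.
\end{theorem}

\begin{proof}
Player $1$ cuts the cake into thirds. We are done if players $2$ and $3$ can take different favorite pieces. Otherwise they have the same favorite, say the $p$-th piece from the left. Call a partition into three intervals \emph{crowded} if its $p$-th piece is a favorite of both players $2$ and $3$. This can be tested with $O(1)$ queries.

For $0\le t\le1/3$, let $X(t)$ be the partition, obtained by Cut queries, in which player $1$ values piece $p$ at $t$ and each other piece at $(1-t)/2$. For $t=0$ we take piece $p$ to be a single point. Then $X(1/3)$ is crowded and $X(0)$ is not. Bisection finds $t,t'$ with $|t-t'|\le\epsilon/4$ such that $X(t)$ is crowded and $X(t')$ is not.

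Call a partition \emph{near} if each of its cuts lies between the corresponding cuts of $X(t)$ and $X(t')$. To player $1$, each piece of a near partition is worth within $\epsilon/2$ of its value in $X(t)$. So she has envy at most $\epsilon$ with either piece other than $p$.

Let $(x,y)$ and $(x',y')$ be the cuts of $X(t)$ and $X(t')$. Since $x\le y'$ or $x'\le y$, one of $(x,y')$ and $(x',y)$ is a near partition. Testing it leaves us with two near partitions that differ in one cut only, one crowded and one not. Keeping this property, bisect the interval between the two positions of that cut, first by the valuation of player $2$ and then by that of player $3$, until both value it at most $\epsilon/2$.

In the final uncrowded partition, some player $i\in\{2,3\}$ strictly prefers a piece $k$ to piece $p$. In the final crowded partition, she therefore values piece $k$ within $\epsilon$ of her favorite piece $p$. Use the crowded partition: give piece $k$ to player $i$, piece $p$ to the other player in $\{2,3\}$, and the remaining piece to player $1$. Each of the three bisections takes $O(\log\frac1\epsilon)$ queries.
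\end{proof}

\end{document}
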